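# Output Consensus of Passive Networks with One Damped Node and Lossless Nonsmooth Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive network with few damped nodes may oscillate forever. With linear springs, excluding this for all parameter values can require dampers at all but two nodes. We show that lossless devices can replace every damper but one. Consider any connected graph of analytic single-input single-output nodes of relative degree one, passive with respect to an equilibrium and coupled by analytic springs of positive stiffness. Attach to each undamped node a frictionless mass, using a spring that is stiffer in tension than in compression. Then one damped node, placed anywhere, gives global output consensus without any tuning. For linear nodes and springs the convergence is exponential. We also give an exact eigenvector test for linear nodes coupled by piecewise linear springs whose kinks are suitably oriented. If the test holds and all kinks have size ε and lie at the equilibrium, the decay rate is at least of order ε², and this order is sharp whenever the network without kinks fails to reach consensus. For vector outputs and one fully damped node, a rougher explicit lossless coupling gives consensus, again exponentially for linear mass-spring-damper networks.

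## I. Introduction

Passivity is a standard route to consensus in heterogeneous networks. If all nodes are output strictly passive and the couplings are lossless springs, the total energy forces the outputs to agree [3], [4], [5]. When only some nodes are damped, this argument controls only those nodes. The others may keep oscillating, provided that their forces cancel at the dampers.

Koerts, Bürger, van der Schaft and De Persis [1] determined when this happens in linear mass-spring-damper networks. For scalar nodes, consensus fails exactly when an eigenvector of the mass-scaled Laplacian vanishes at all damped nodes. They closed by pointing to the problem of ensuring consensus with as few dampers as possible. In [2] they characterized the damper sets that work for all parameter values, by an NP-complete coloring problem which reduces to zero forcing on trees. The answer can be discouraging: a star with $n$ nodes needs $n-2$ dampers.

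The same obstacle appears for nonlinear springs. The convergence theorems for oscillator networks in [6], [7] assume a propagation condition that amounts to zero forcing. Cuneo and Eckmann [8] treat more general graphs under conditions on polynomial spring forces, and obtain a bracket condition and controllability.

In this paper we show that the obstacle disappears if one admits springs with a *kink*, that is, a jump in stiffness. The results are as follows.

1. Attach to a node a frictionless mass through a spring with force $wq+\kappa\max(q,0)$, where $w,\kappa>0$. If some node of the network is damped, then the output of the host node converges to the common equilibrium value, as it would if the host were damped. This holds on every connected graph, for analytic scalar passive nodes of any order and relative degree one, and analytic springs of positive stiffness (Theorem IV.2). All attachments may be identical. Their design uses no information about the graph, the nodes, the loads or the damper.
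2. For linear nodes and piecewise linear springs with kinks oriented away from the dampers, consensus is equivalent to an eigenvector condition (Theorem IV.4). In a linear network, all dampers but one can therefore be exchanged for such attachments, and the convergence remains exponential (Corollary IV.5).
3. Under that condition, kinks of size $\varepsilon$ at the equilibrium give a decay rate of order at least $\varepsilon^2$, uniformly on compact sets of masses, stiffnesses and damping values. The order is sharp when the kinks are needed (Theorem V.1).
4. For vector outputs, a different lossless device makes one fully damped node sufficient. This covers the matrix-valued model of [1], with exponential convergence (Theorem VI.2).

The mechanism behind the first three results is a sign. A convex force law lies above each of its linear pieces, and over short times a force travels through the network along shortest paths without changing sign. Hence the signals that different kinks send to a damper cannot cancel.

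Nonlinear and nonsmooth attachments are known in vibration engineering to move energy between modes [9], [10], and we owe that idea to this literature. Observability of general conewise linear systems is studied in [11]. What we add is a global guarantee for all graphs and all parameter values. Unlike resetting absorbers [12], our devices remove no energy. They also return to rest, so they do not retain it.

Section II introduces the model. Section III collects the energy balance, the equilibria and a positivity lemma. Section IV contains the convergence analysis, Section V the rate, and Section VI the vector case.

## II. Preliminaries

Let $\mathcal G=(V,E)$ be a connected graph with oriented edges. Its incidence matrix has $B_{ik}=1$ if $i$ is the head of edge $k$, $B_{ik}=-1$ if $i$ is the tail, and $B_{ik}=0$ otherwise. We write $s^+=\max(s,0)$. Until Section VI, all inputs and outputs are scalar.

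### A. Closed-loop system

Node $i$ carries the system
$$\dot x_i=a_i(x_i)+b_i(x_i)u_i,\qquad y_i=c_i(x_i),\qquad x_i\in\mathbb R^{\nu_i},\tag{1}$$
where constant external inputs are included in $a_i$. Edge $k$ carries a spring with elongation $q_k$ and force
$$f_k(q_k)=\varphi_k(q_k)+\kappa_k\,(q_k-q_k^*)^+,\qquad \kappa_k\ge0.\tag{2}$$
The interconnection is
$$\dot q=B^Ty,\qquad u=-Bf(q),\tag{3}$$
and the state is $z=\operatorname{col}(x,q)$. *Output consensus* means that $y_i(t)-y_j(t)\to0$ for all $i,j$.

**Assumption 1.** The maps $a_i,b_i,c_i,\varphi_k$ are real analytic. Moreover, $\varphi_k'>0$ and $Dc_i(x_i)\,b_i(x_i)>0$ everywhere.

**Assumption 2.** The closed loop has an equilibrium $\bar z$, with node inputs $\bar u_i$ and common output $\beta$. Each node has a radially unbounded $C^1$ storage function $S_i\ge0$ and a constant $R_i\ge0$ such that
$$\dot S_i\le (y_i-\beta)(u_i-\bar u_i)-R_i(y_i-\beta)^2.\tag{4}$$
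The set $V_d=\{i:R_i>0\}$ of *damped* nodes is nonempty.

The leading example is the *mass node* of [1], given by $\dot p_i=-R_iy_i+u_i+v_i$ and $y_i=p_i/M_i$.

### B. Kinks and absorbers

Fix a nonempty set $V_0\subseteq V_d$, and let $d(i)$ be the graph distance from $i$ to $V_0$.

**Definition.** Edge $k$ is *kinked* if $\kappa_k>0$. It is *radial* if $d(\text{head})=d(\text{tail})+1$.

**Assumption 3.** Every kinked edge is radial.

**Definition.** An *absorber* at node $i$ is a new undamped mass node $i'$, without external input, joined to $i$ by an edge with tail $i$, head $i'$ and force $wq+\kappa q^+$. Its mass and the constants $w,\kappa$ are arbitrary positive numbers.

The edge of an absorber is radial wherever the dampers are. It carries no force at equilibrium, so its equilibrium elongation is at the kink whatever the loads are. Attaching absorbers preserves Assumptions 1–3: extend $\bar z$ by giving each absorber velocity $\beta$ and elongation zero.

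**Problem.** *Can lossless devices, chosen without knowledge of the parameters, ensure output consensus when only one node is damped? If so, how fast is the convergence?*

## III. System characteristics

### A. Energy

Define
$$U=\sum_iS_i(x_i)+\sum_k\int_{\bar q_k}^{q_k}\big(f_k(s)-f_k(\bar q_k)\big)\,ds.$$
This function is radially unbounded, since each $f_k$ is strictly increasing. By (3) and (4),
$$\dot U\le-\sum_iR_i(y_i-\beta)^2.$$
The vector field is locally Lipschitz, so LaSalle's invariance principle gives the following.

**Lemma III.1.** *Under Assumptions 1 and 2, every solution is bounded for $t\ge0$. Its $\omega$-limit set is a union of bounded solutions, defined on $\mathbb R$, along which $y_i\equiv\beta$ for all $i\in V_d$.*

We call these *limit solutions*.

### B. Linear nodes and the shifted model

A node is called *linear* if
$$\dot x_i=A_ix_i+b_i(u_i+v_i),\quad y_i=b_i^Tx_i,\quad D_i:=-\tfrac12(A_i+A_i^T)\succeq R_ib_ib_i^T,\tag{5}$$
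with $b_i\neq0$, $(b_i^T,A_i)$ observable and $v_i$ constant. By the positive real lemma, every nonzero, minimal, strictly proper passive linear system has this form in suitable coordinates. A mass node has $x_i=p_i/\sqrt{M_i}$.

A spring is called *bimodular* if $\varphi_k(q)=w_kq$ with $w_k>0$. This includes linear springs.

In this subsection the nodes are linear, the springs are bimodular, and $V_d\ne\emptyset$. Let $A,b,D$ be the block diagonal matrices of the nodes. Then
$$\dot z=\Lambda\nabla H(z)+\begin{pmatrix}bv\\0\end{pmatrix},\qquad \Lambda=\begin{pmatrix}A&-bB\\B^Tb^T&0\end{pmatrix},$$
where $H=\frac12|x|^2+\sum_k\int_0^{q_k}f_k$. We have $\Lambda+\Lambda^T=-2\mathcal D$ with $\mathcal D=\operatorname{diag}(D,0)$. Put $\Omega=\operatorname{im}\Lambda$.

**Lemma III.2.** *We have $\ker\Lambda=\Omega^\perp\subseteq\ker\mathcal D$. Every coset of $\Omega$ is invariant and contains exactly one equilibrium.*

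*Proof.* Let $e=\operatorname{col}(x,f)\in\ker\Lambda$. Then $e^T\mathcal De=0$, so $\mathcal De=0$ and $\Lambda^Te=0$. Counting dimensions gives $\ker\Lambda=\Omega^\perp$.

The entries of $b^Tx$ are equal, because $B^Tb^Tx=0$. They vanish on $V_d$, because $Dx=0$. Hence $b^Tx=0$, and $\operatorname{col}(bv,0)$ is orthogonal to $\ker\Lambda$. Writing this vector as $-\Lambda e_0$ gives $\dot z=\Lambda(\nabla H-e_0)$.

The cosets of $\Omega$ are therefore invariant. The equilibria in a coset are the critical points of the strongly convex function $H(z)-e_0^Tz$ on that coset, and there is exactly one. ∎

For mass nodes, $\Omega=\mathbb R^{|V|}\times\operatorname{im}B^T$, as in [1].

Fix an equilibrium $\bar z$ and let $\tilde z=z-\bar z\in\Omega$. Assumptions 1 and 2 hold with $S_i=\frac12|\tilde x_i|^2$, and
$$\dot U=-\tilde x^TD\tilde x.\tag{6}$$
A kink is *active* if $q_k^*=\bar q_k$. Let $K$ be the set of edges with an active kink. Let $W$ be the diagonal matrix of left derivatives of the $f_k$ at $\bar q_k$, and put $\mathcal A=\Lambda\operatorname{diag}(I,W)$. Define
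$$\mathcal N_K=\{z\in\Omega:\ Dx(t)\equiv0\text{ and }q_k(t)\equiv0\text{ for all }k\in K,\text{ along }e^{\mathcal At}z\}.$$

The matrix $\mathcal A$ is invertible on $\Omega$. Indeed, if $z\in\Omega$ and $\mathcal Az=0$, then $z^T\operatorname{diag}(I,W)z=0$ by Lemma III.2. Eigenvectors with nonzero eigenvalue lie in the complexification of $\Omega$. Thus $\mathcal N_K=\{0\}$ if and only if the following condition holds.

> **(E)** No eigenvector $\operatorname{col}(x,q)$ of $\mathcal A$ with nonzero eigenvalue satisfies $Dx=0$ and $q_k=0$ for all $k\in K$.

We need two elementary facts.

**Lemma III.3.** *Let $\hat W\succ0$ be diagonal. Let $z(t)\in\Omega$ solve $\dot z=\Lambda\operatorname{diag}(I,\hat W)z$ with $Dx\equiv0$. Then $z$ is a finite sum of sinusoids with mean zero. A linear function of $z(t)$ vanishes identically if it tends to zero, or if it does not change sign for $t>0$.*

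*Proof.* Since $\mathcal Dz\equiv0$, we may replace $\Lambda$ by the skew-symmetric matrix $\Lambda+\mathcal D$. So $z$ is a constant plus finitely many sinusoids. The constant is an equilibrium in $\Omega$, hence zero.

In either of the two cases, the absolute value of the linear function has time average zero. So does its square, and then all its amplitudes vanish. ∎

**Lemma III.4.** *Let a Lipschitz vector field be positively homogeneous of degree one. Let $U$ be continuous, positive definite, positively homogeneous of degree two, and nonincreasing along solutions. If all solutions tend to zero, then the origin is globally exponentially stable.*

*Proof.* Each point of the compact set $\{U=1\}$ has a neighborhood that is carried into $\{U<\frac12\}$ in finite time. So one time $T$ serves for the whole set. By homogeneity, $U(z(T))\le\frac12U(z(0))$ for every solution. ∎

### C. Short-time response

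The next lemma concerns linear time-varying nodes, with an extra force $g_k$ acting in edge $k$. Its proof uses the familiar expansion of a short-time response over shortest paths.

**Lemma III.5.** *On an interval $[t_1,t_2]$, consider*
$$\dot\xi_i=A_i(t)\xi_i+b_i(t)\upsilon_i,\quad \eta_i=c_i(t)\xi_i,\quad \dot\zeta=B^T\eta,\quad \upsilon=-B\big(W(t)\zeta+g(t)\big),\tag{7}$$
*with zero state at $t_1$. Assume that all coefficients and $g$ are continuous, that $W$ is diagonal, and that $W(t_1)\succ0$ and $c_i(t_1)b_i(t_1)>0$ for all $i$. Assume that $g_k\ge0$ for radial $k$ and $g_k\equiv0$ for all other $k$.*

*If $\sum_{i\in V_0}\eta_i\equiv0$, then $g\equiv0$ on $[t_1,t_1+\delta]$ for some $\delta>0$.*

*Proof.* Write (7) with system matrix $\mathcal A(t)$, input column $G_k(t)$ for $g_k$, and output row $C(t)$ for $\sum_{i\in V_0}\eta_i$. Then
$$\sum_{i\in V_0}\eta_i(t)=\sum_k\int_{t_1}^t\Phi_k(t,\tau)g_k(\tau)\,d\tau,\tag{8}$$
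where, by the Peano–Baker series,
$$\Phi_k(t,\tau)=\sum_{\ell\ge0}\ \int_{\tau\le s_1\le\dots\le s_\ell\le t}C(t)\mathcal A(s_\ell)\cdots\mathcal A(s_1)G_k(\tau)\,ds.$$

The matrix $\mathcal A$ has three kinds of nonzero blocks:

- $A_i$, from node $i$ to itself;
- $B_{jl}c_j$, from node $j$ to an incident edge $l$;
- $-b_iB_{il}W_l$, from edge $l$ to an incident node $i$.

The column $G_k$ has the block $+b_i$ at the tail $i$ of $k$ and the block $-b_j$ at its head $j$. Hence the $\ell$-th integrand is a sum over walks of $\ell$ steps from an endpoint of $k$ to $V_0$. Crossing an edge takes two steps.

Let $k$ be radial, and let $d$ be the distance from its tail to $V_0$. A walk from the tail needs at least $2d$ steps, and a walk from the head needs at least $2d+2$. So the terms with $\ell<2d$ vanish, and the term $\ell=2d$ involves exactly the shortest paths from the tail to $V_0$.

Crossing edge $l$ from $j$ to $i$ contributes the sign $-B_{il}B_{jl}=+1$. When all time arguments equal $t_1$, the integrand for $\ell=2d$ is therefore
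$$\gamma_k=\sum_{\text{shortest paths }P}\ \prod_{\text{nodes }i\in P}c_i(t_1)b_i(t_1)\prod_{\text{edges }l\in P}W_l(t_1)>0.$$
The terms with $\ell>2d$ add up to $O((t-\tau)^{2d+1})$. By continuity there is $\delta>0$ such that
$$\Phi_k(t,\tau)\ge\frac{\gamma_k}{2}\,\frac{(t-\tau)^{2d}}{(2d)!}\qquad(t_1\le\tau\le t\le t_1+\delta)$$
for every radial $k$. At $t=t_1+\delta$, all integrands in (8) are nonnegative and the sum of the integrals is zero. The claim follows. ∎

## IV. Steady-state behavior

### A. Behavior of the kinked springs at steady state

We first show that a motion which the dampers do not see can never cross a kink.

**Proposition IV.1.** *Let Assumptions 1 and 3 hold. Consider a solution on an open interval along which $y_i$ is constant for every $i\in V_0$. Then, for each kinked edge $k$, the function $q_k(t)-q_k^*$ does not take both signs.*

*Proof.* Suppose that it has opposite signs at times $t'<t''$. Choose a closed interval around $t'$ on which its sign is strict. Shrink this interval once for each kinked edge, to obtain a nondegenerate interval $[t_0,t_0']$ on which each $q_l-q_l^*$ is either nonnegative throughout or nonpositive throughout. Put $\sigma_l=1$ in the first case and $\sigma_l=0$ otherwise. Define
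$$\hat f_l(s)=\varphi_l(s)+\sigma_l\kappa_l(s-q_l^*),\qquad g_l(t)=f_l(q_l(t))-\hat f_l(q_l(t)).$$

Each $\hat f_l$ is analytic with positive derivative. Since $s^+\ge\sigma_ls$, we have $g_l\ge0$ at all times, and $g_l\equiv0$ unless $l$ is kinked. Moreover, $g\equiv0$ on $[t_0,t_0']$, while $g_k(t'')>0$. Hence
$$t_1=\sup\{t:\ g\equiv0\text{ on }[t_0,t]\}$$
satisfies $t_0<t_1<t''$.

Let $\hat z$ be the local solution, with $\hat z(t_1)=z(t_1)$, of the network in which $f$ is replaced by $\hat f$. It is analytic in time, and by uniqueness it equals $z$ just before $t_1$. Therefore, for $i\in V_0$, the output $\hat y_i$ equals the constant $y_i$ on both sides of $t_1$.

The differences $\xi=x-\hat x$, $\zeta=q-\hat q$, $\eta=y-\hat y$ and $\upsilon=u-\hat u$ satisfy (7). The coefficients are $b_i(t)=b_i(x_i(t))$ and the following averages over the segments joining the two solutions:

- $A_i(t)$ is the average of $Da_i+\hat u_i(t)Db_i$;
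- $c_i(t)$ is the average of $Dc_i$;
- $W_l(t)$ is the average of $\hat f_l'$.

They are continuous, and they have the required signs at $t_1$ by Assumption 1. Lemma III.5 gives $g\equiv0$ just after $t_1$, which contradicts the definition of $t_1$. ∎

### B. Conditions on output consensus

**Theorem IV.2.** *Let a network without kinked edges satisfy Assumptions 1 and 2. Attach absorbers to the nodes of any set $V_a\subseteq V$. Then every solution is bounded for $t\ge0$, and*
$$y_i(t)\to\beta\qquad\text{for all }i\in V_d\cup V_a.$$
*The velocity of each absorber tends to $\beta$, and its elongation tends to zero.*

*In particular, if every undamped node has an absorber, then one damped node, at any location, gives output consensus from every initial state.*

*Proof.* Take a limit solution and an absorber $i'$ with mass $m$, momentum $p$ and edge $k$. By Proposition IV.1, $q_k$ does not change sign on $\mathbb R$. Hence $\dot p=-f_k(q_k)$ does not change sign. Being bounded and monotone, $p$ has limits $p_\pm$ as $t\to\pm\infty$.

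Join $i'$ to a damped node by a path. The difference $y_{i'}-\beta$ is the derivative of a signed sum of elongations along this path, and that sum is bounded. Therefore $p_+/m=p_-/m=\beta$.

By monotonicity, $p\equiv m\beta$. It follows that $f_k(q_k)\equiv0$, so $q_k\equiv0$ and $y_i\equiv y_{i'}\equiv\beta$. These identities hold on the entire $\omega$-limit set, which proves the theorem. ∎

For linear nodes we can describe the steady state completely. The kinks may now lie on any radial edges.

**Proposition IV.3.** *Let the nodes be linear, the springs bimodular and $V_d\neq\emptyset$, and let Assumption 3 hold. The solutions $\tilde z:\mathbb R\to\Omega$ with $D\tilde x\equiv0$ are exactly those curves $e^{\mathcal At}\tilde z(0)$, with $\tilde z(0)\in\mathcal N_K$, along which no elongation crosses a kink.*

*Proof.* Let $D\tilde x\equiv0$. The solution is bounded by (6), and $y_i\equiv\beta$ on $V_0$. By Proposition IV.1, it stays in a closed convex set $Q$ defined by one inequality $q_k\ge q_k^*$ or $q_k\le q_k^*$ for each kinked edge. On $Q$ the vector field is affine.

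A limit point of the averages $T^{-1}\int_0^Tz\,dt$ lies in $Q\cap(\bar z+\Omega)$. It is a zero of the vector field, because $(z(T)-z(0))/T\to0$. By Lemma III.2 it equals $\bar z$.

Thus $\bar z\in Q$, and $\tilde z$ solves $\dot{\tilde z}=\Lambda\operatorname{diag}(I,\hat W)\tilde z$, where $\hat W$ contains the stiffnesses on $Q$. For $k\notin K$ we have $\hat W_k=W_k$. For $k\in K$ the function $\tilde q_k$ does not change sign, so it vanishes by Lemma III.3. We may therefore replace $\hat W$ by $W$, and $\tilde z(0)\in\mathcal N_K$.

Conversely, take a curve as in the statement. It has mean zero, so each elongation with an inactive kink stays on the same side of that kink as $\bar q_k$. Also $\tilde q_k\equiv0$ for $k\in K$. Hence $f(q)-f(\bar q)=W\tilde q$ along the curve, and the curve is a solution. ∎

**Theorem IV.4.** *Let the nodes be linear, the springs bimodular and $V_d\ne\emptyset$. Let Assumption 3 hold, and let $\bar z$ be an equilibrium. The following are equivalent.*

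1. *Every solution in $\bar z+\Omega$ reaches output consensus.*
2. *In $\bar z+\Omega$, the equilibrium is globally asymptotically stable and locally exponentially stable.*
3. *Condition (E) holds.*

*If these statements hold and all kinks are active, then the exponential stability is global in $\bar z+\Omega$.*

*Proof.* (3 ⇒ 2) By (6), LaSalle's principle and Proposition IV.3, the origin is globally asymptotically stable in $\Omega$.

Now consider the network whose shifted forces are $W_k\tilde q_k+\kappa_k\tilde q_k^+$ for $k\in K$, and $W_k\tilde q_k$ otherwise. It has the same $\mathcal A$ and $K$, so it is globally asymptotically stable too. It is positively homogeneous, hence globally exponentially stable by Lemma III.4. The two networks coincide on a small sublevel set of $U$, and everywhere if all kinks are active.

(2 ⇒ 1) This is immediate.

(1 ⇒ 3) Let $z_0\in\mathcal N_K$. By Proposition IV.3, a small positive multiple of $e^{\mathcal At}z_0$ is a solution. It reaches consensus, so $B^T\tilde y\equiv0$ by Lemma III.3. Since $\tilde y$ vanishes on $V_d$, we get $\tilde y\equiv0$. Then $\tilde q$ is constant with mean zero, so $\tilde q\equiv0$ and $\tilde u\equiv0$. Observability of the nodes gives $\tilde x\equiv0$, and so $z_0=0$. ∎

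For mass nodes, (E) says that no eigenvector $s$ of $M^{-1}BWB^T$ vanishes on $V_d$ and has equal entries at the two ends of every edge of $K$. With $K=\emptyset$, this is the scalar case of the criterion in [1]. An active radial kink thus enters the test exactly as a dashpot across the same edge would.

**Corollary IV.5.** *Consider linear nodes and linear springs, with $V_d\ne\emptyset$, and let $V_a\subseteq V$. The following are equivalent.*

1. *With dashpots added at the nodes of $V_a$, all solutions reach output consensus.*
2. *With absorbers attached at the nodes of $V_a$, all solutions reach output consensus.*
3. *With absorbers attached at the nodes of $V_a$, all solutions converge exponentially to an equilibrium.*

*They hold for all parameter values and all constant inputs if $V_d\cup V_a=V$.*

Here a dashpot adds $-R_i'y_i$, with $R_i'>0$, to the input of node $i$.

*Proof.* The kinks of the absorbers are radial, and they are active at every equilibrium. Consider an eigenvector with eigenvalue $\lambda\ne0$ and with $q_k=0$ on the edge of an absorber $i'$. The equation of the absorber gives $x_{i'}=0$. Then $\lambda q_k=y_{i'}-y_i$ gives $y_i=0$.

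So the eigenvectors that violate (E) are the extensions by zero of the eigenvectors of the original network with $\lambda\neq0$, $Dx=0$ and $y_i=0$ on $V_a$. The same eigenvectors violate (E) in the network with dashpots. Theorem IV.4 gives the equivalence.

If $V_d\cup V_a=V$, such an eigenvector has $y=0$. Then $q=B^Ty/\lambda=0$, and $x=0$ by observability. ∎

If the equilibrium is known, no mass has to be added.

**Corollary IV.6.** *Consider linear nodes and linear springs, a damped node $i_0$, and an equilibrium $\bar z$. Take a shortest-path spanning tree rooted at $i_0$ and orient it away from $i_0$. On each tree edge add the force $\kappa_k(q_k-\bar q_k)^+$, with any $\kappa_k>0$. Then $\bar z$ is globally exponentially stable in $\bar z+\Omega$.*

*Proof.* Take $V_0=\{i_0\}$. The point $\bar z$ remains an equilibrium, and all kinks are radial and active. An eigenvector that violates (E) has $y_{i_0}=0$ and equal outputs across each tree edge. Hence $y=0$, and the eigenvector vanishes as in the preceding proof. ∎

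**Remark.** Neither the orientation nor the kink can simply be dropped. Consider a star of unit masses with a damped center at rest and no external inputs.

- *Orientation.* Take two leaves and the force $f(q)=wq+\kappa q^+$ on both edges, with one edge pointing toward the center and one away from it. Any solution of $\ddot q=-f(q)$, used for both elongations, leaves the center at rest. Consensus fails although (E) holds.
- *Smooth convex forces.* Take three leaves, with outward edges. Let $Q(t)=\cos t+\frac1{20}\cos2t$, and define $f$ on the range of $Q$ by $f(Q(t))=\cos t+\frac15\cos2t$. With $s=\cos t$, its slope is $(5+4s)/(5+s)$. So $f$ is analytic, increasing and strictly convex there. The elongations $Q(t+2\pi j/3)$, $j=0,1,2$, solve $\ddot q=-f(q)$, and their forces add up to zero.

## V. Rate of convergence

We now let the kinks become small. Fix the graph, the node dimensions, the set $V_0$, and a set $K$ of radial edges. Consider shifted networks with linear nodes and forces
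$$f_k(q_k)=w_kq_k+\varepsilon\kappa_kq_k^+\quad(k\in K),\qquad f_k(q_k)=w_kq_k\quad(k\notin K).\tag{9}$$
We drop the tildes. A parameter $\pi=(A,b,R,w,\kappa)$ is *admissible* if the nodes are linear in the sense of (5), $R_i>0$ on $V_0$, all $w_k>0$, and $\kappa_k>0$ on $K$.

**Theorem V.1.** *Let $\Pi$ be a compact set of admissible parameters that satisfy (E) and have the same subspace $\Omega$. (The last requirement is automatic for mass nodes.)*

*(a) There are $C,\mu>0$ such that, for all $\pi\in\Pi$, $\varepsilon\in(0,1]$, $z(0)\in\Omega$ and $t\ge0$,*
$$|z(t)|\le Ce^{-\mu\varepsilon^2t}|z(0)|.$$

*(b) Suppose that, for some $\pi\in\Pi$, the linear network with $\varepsilon=0$ does not always reach consensus. For that $\pi$, there are a nonzero $z(0)\in\Omega$ and $C',\mu'>0$ such that, for all $\varepsilon\in(0,1]$ and $t\ge0$,*
$$|z(t)|\ge C'e^{-\mu'\varepsilon^2t}|z(0)|.$$

*Proof.* (a) The energy $U$ is comparable to $|z|^2$, uniformly in $\pi$ and $\varepsilon$. By (6), it suffices to find $T,\mu_0>0$ such that all solutions satisfy
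$$\int_0^Tx^TDx\,dt\ge\mu_0\varepsilon^2|z(0)|^2.$$

Suppose that there are no such constants. By homogeneity, there are $\pi_j$, $\varepsilon_j$ and solutions $z^j$ with $|z^j(0)|=1$ whose dissipation on $[0,j]$ is less than $\varepsilon_j^2/j$. Along a subsequence, $\pi_j\to\pi$, $\varepsilon_j\to\varepsilon$, and $z^j\to z$ locally uniformly. The limit solves the limiting system, with $|z(0)|=1$ and $Dx\equiv0$. If $\varepsilon>0$, this contradicts Theorem IV.4. Hence $\varepsilon=0$ and $z(t)=e^{\mathcal At}z(0)$.

Let $\eta^j=\sum_{i\in V_0}y_i^j$. Then $\eta^j/\varepsilon_j\to0$ in $L^2_{\rm loc}$. Variation of constants around the linear network gives
$$\frac{\eta^j}{\varepsilon_j}=\psi^j+\sum_{k\in K}\kappa_k^j\,\Phi_k^j*(q_k^j)^+.$$
Here $\Phi_k^j$ is the kernel in (8), now time-invariant, and $\psi^j$ is the free response divided by $\varepsilon_j$. Consequently, in $L^2_{\rm loc}$,
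$$\psi^j\to\psi:=-\sum_{k\in K}\kappa_k\Phi_k*q_k^+.$$

If $\chi_j$ is the characteristic polynomial of $\mathcal A_j$, then $\chi_j(d/dt)\psi^j=0$. Passing to the limit in distributions gives $\chi(d/dt)\psi=0$, where $\chi$ is the characteristic polynomial of $\mathcal A$. So $\psi$ is analytic on $(0,\infty)$.

Each $q_k$ is analytic, so it does not change sign on some interval $(0,\delta)$. Choose $\sigma_k\in\{0,1\}$ so that the nonnegative functions $g_k=\kappa_k(q_k^+-\sigma_kq_k)$ vanish there. Then
$$\sum_{k\in K}\Phi_k*g_k=-\psi-\sum_{k\in K}\kappa_k\sigma_k\,\Phi_k*q_k$$
is analytic on $(0,\infty)$ and zero on $(0,\delta)$. Hence it is identically zero.

If $t_1=\sup\{t:g\equiv0\text{ on }[0,t]\}$ were finite, Lemma III.5 at $t_1$ would give a contradiction. So $g\equiv0$, and no $q_k$ with $k\in K$ changes sign. By Lemma III.3 these elongations vanish. Thus $z(0)\in\mathcal N_K=\{0\}$, contrary to $|z(0)|=1$.

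(b) By Theorem IV.4, the space $\mathcal N=\mathcal N_\emptyset$ of the linear network is nonzero. Give $\Omega$ the inner product with matrix $\operatorname{diag}(I,W)$. By Lemma III.2, $\mathcal D$ maps into $\Omega$. On $\Omega$, the operator $\mathcal D$ is self-adjoint and $\mathcal A+\mathcal D$ is skew-adjoint. Both preserve $\mathcal N$, so both preserve its orthogonal complement $\mathcal N'$. By LaSalle's principle, $\mathcal A$ is Hurwitz on $\mathcal N'$.

Let $z'$ be the component of $z$ in $\mathcal N'$. Choose a positive definite quadratic form $P(z')$ whose derivative along the linear flow is $-2|z'|^2$. The nonlinear term in the vector field is $O(\varepsilon|z|)$, and $\mathcal D$ vanishes on $\mathcal N$. So there are constants, independent of $\varepsilon$, with
$$\dot P\le-|z'|^2+C_1\varepsilon^2U,\qquad \dot U\ge-C_2|z'|^2.$$
Put $Y=U-(C_2+1)P$ and $C_3=C_1(C_2+1)$. Then
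$$\dot Y\ge|z'|^2-C_3\varepsilon^2(C_2+1)P-C_3\varepsilon^2Y\ge-C_3\varepsilon^2Y$$
for all $\varepsilon$ below some $\varepsilon_0>0$. For nonzero $z(0)\in\mathcal N$, this gives
$$U(z(t))\ge Y(t)\ge e^{-C_3\varepsilon^2t}U(z(0)).$$
For $\varepsilon\ge\varepsilon_0$, use the trivial bound $\dot U\ge-C_4U$. ∎

**Remark.** Suppose that the vector field is differentiable at the equilibrium and its linearization has an undamped mode. Then exponential stability is impossible, because $z(T)=e^{\mathcal AT}z(0)+o(|z(0)|)$ for each fixed $T$. This happens, for example, when two identical undamped leaves with identical smooth lossless attachments hang from a damped node. With absorbers, the same symmetric network is exponentially stable.

## VI. Nodes with vector outputs

Let $u_i,y_i,q_k\in\mathbb R^r$, and replace $B$ in (3) by $B\otimes I_r$. Products of positive definite matrices have no definite sign, so the proof of Lemma III.5 is no longer available. We instead give adjacent edges different degrees of smoothness. The resulting device is explicit, but much less simple than an absorber.

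**Assumption 4.** The maps $a_i,b_i,c_i$ are $C^\infty$, and $Dc_i\,b_i$ is invertible everywhere. Each spring force is the gradient of a $C^\infty$ strongly convex function. There is an equilibrium with common output $\beta$, and there are radially unbounded $C^1$ storage functions $S_i\ge0$ with
$$\dot S_i\le(y_i-\beta)^T(u_i-\bar u_i)-(y_i-\beta)^TR_i(y_i-\beta).$$
Here all $R_i\succeq0$, and $R_i\succ0$ for at least one node.

The linear model of [1], with arbitrary matrices $M_i\succ0$, $W_k\succ0$, $R_i\succeq0$ and one fully damped node, satisfies Assumption 4 for all constant inputs.

For $0<\alpha<1$, and with polar coordinates $(\xi,\zeta)=\varrho(\cos\theta,\sin\theta)$, define
$$\psi_\alpha(\theta)=\sum_{j\ge1}2^{-(2+\alpha)j}\cos(2^j\theta),\qquad h_\alpha(\xi,\zeta)=\tfrac12\varrho^2\big(1+\psi_\alpha(\theta)\big).$$
Since $|\psi_\alpha|\le\frac13$, the function $h_\alpha$ is positive definite. Its gradient is globally Lipschitz, and is $C^1$ away from the origin. We have
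$$\partial_\xi h_\alpha=\varrho\big[(1+\psi_\alpha(\theta))\cos\theta-\tfrac12\psi_\alpha'(\theta)\sin\theta\big].\tag{10}$$

The next lemma is classical [13].

**Lemma VI.1.** *The function $\psi_\alpha''$ is $\alpha$-Hölder. For $\alpha<\alpha'<1$, it is not $\alpha'$-Hölder on any interval.*

*Proof.* For the first claim, split $\sum_j2^{-\alpha j}\cos(2^j\theta)$ at the index where $2^j|\theta-\theta'|\approx1$.

For the second, note that $\psi_\alpha''(\theta)-2^{-\alpha N}\psi_\alpha''(2^N\theta)$ is a trigonometric polynomial for every $N$. So an $\alpha'$-Hölder bound on one interval implies such a bound on the whole circle. The Fourier coefficient at frequency $2^j$ would then be $O(2^{-\alpha'j})$, which is false. ∎

Choose any spanning tree, any $\varepsilon>0$, and exponents $\alpha_k\in(0,1)$ that differ on adjacent tree edges. For each tree edge $k$ and each coordinate $a\in\{1,\dots,r\}$, place in parallel with the spring a *branch*
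$$\dot\xi=\varepsilon\dot q_{k,a}-\partial_\zeta h_{\alpha_k},\qquad \dot\zeta=\partial_\xi h_{\alpha_k}.\tag{11}$$
It adds the force $\varepsilon\,\partial_\xi h_{\alpha_k}$ to $f_{k,a}$. The branch is lossless, since $\dot h_{\alpha_k}$ equals this force times $\dot q_{k,a}$. Its design does not involve the node parameters, the inputs or the position of the damper.

**Theorem VI.2.** *Let Assumption 4 hold, and add the branches (11). Then every solution is bounded for $t\ge0$, all outputs tend to $\beta$, and all branch states tend to zero. For the linear mass-spring-damper model of [1], every solution converges exponentially to an equilibrium.*

*Proof.* Add the branch energies to the energy of the nodes and springs. As in Lemma III.1, solutions are bounded, and along each limit solution $y_i\equiv\beta$ at a fully damped node. Fix a limit solution. We prove the following claim, from which the first assertion follows by induction along the tree.

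*If $y_i\equiv\beta$, then on every tree edge at $i$ the branch states vanish and $\dot q_k\equiv0$.*

*Step 1: the angles are constant.* Call an open time interval regular if, on it, each branch state is either identically zero or nowhere zero. Every interval contains a regular one.

On a regular interval, the right-hand sides of all equations are $C^1$ in time, so the solution is $C^2$. From $\dot y_i=0$ we get
$$u_i=-(Dc_i\,b_i)^{-1}Dc_i\,a_i,$$
which is therefore $C^2$ as well. Fix a coordinate $a$. By (10), and since $\psi_\alpha\in C^2$,
$$\sum_kB_{ik}\,\varrho_k\sin\theta_k\;\psi_{\alpha_k}'(\theta_k)\in C^2.\tag{12}$$
The sum runs over the nonzero branches for coordinate $a$ on the tree edges at $i$.

Suppose that one of these angles is not constant. Pass to a subinterval on which each angle is either constant or satisfies $\dot\theta_k\sin\theta_k\neq0$, with at least one angle of the second kind. Among those of the second kind, let $k$ have the smallest exponent. This edge is unique, because the exponents at $i$ are distinct.

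All other terms in (12) are locally $C^{1,\alpha'}$ for some $\alpha'\in(\alpha_k,1)$. Hence so is $\psi_{\alpha_k}'\circ\theta_k$. Since $\theta_k$ is a $C^2$ diffeomorphism, $\psi_{\alpha_k}''$ is $\alpha'$-Hölder on an interval. This contradicts Lemma VI.1.

So $\dot\theta_k=0$ on every regular interval on which the branch is nonzero. The angle is $C^1$ wherever $\varrho_k>0$, and regular intervals are dense. Thus $\theta_k$ is constant on each component of $\{t:\varrho_k(t)>0\}$.

*Step 2: the branches vanish.* Suppose that such a component exists. On it $\sin\theta_k\ne0$. Otherwise $\zeta\equiv0$ there, whereas $\dot\zeta=\partial_\xi h_{\alpha_k}\ne0$ by (10).

The second equation of (11) now reads $\dot\varrho_k=\lambda\varrho_k$, with $\lambda$ constant. So $\varrho_k$ cannot reach zero in finite time, and the component is $\mathbb R$. Boundedness gives $\lambda=0$.

The branch state is then constant, with $\partial_\xi h_{\alpha_k}=0$. Euler's identity $\xi\partial_\xi h+\zeta\partial_\zeta h=2h>0$ shows that $\partial_\zeta h_{\alpha_k}\ne0$. By (11), $\dot q_{k,a}$ is a nonzero constant, which contradicts boundedness.

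Hence the branch state is identically zero, and (11) gives $\dot q_{k,a}\equiv0$. This proves the claim.

*Step 3: the linear model.* By [1, Section III], each coset of $\operatorname{im}(B^T\otimes I_r)$ in the space of elongations corresponds to exactly one equilibrium of the linear network. Shift by that equilibrium. The shifted closed loop, including the branches, is positively homogeneous on the invariant subspace $\tilde q\in\operatorname{im}(B^T\otimes I_r)$.

By the claim, a limit solution has constant momenta, constant elongations and zero branch states. It is therefore an equilibrium of the linear network, and so it is the origin. Lemma III.4 gives exponential convergence. ∎

## VII. Conclusion

The number of dampers needed for parameter-independent consensus depends strongly on the graph when the couplings are linear. For the classes of passive nodes considered here, it drops to one when lossless nonsmooth devices are allowed.

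For scalar nodes, identical untuned absorbers suffice (Theorem IV.2). In linear networks they give exponential convergence, and they succeed in exactly the positions where dashpots would (Corollary IV.5). More generally, an active radial kink enters the eigenvector test as a damper does (Theorem IV.4). When the linear network has an undamped mode, the resulting rate is quadratic in the size of the kinks (Theorem V.1). For vector outputs, one fully damped node suffices with the rougher branches of Theorem VI.2.

Several questions remain. We have no rate for nonlinear nodes, and the constants in Theorem V.1 come from compactness, so their dependence on the size of the graph is unknown. We also do not know whether piecewise linear absorbers suffice for general matrix-valued networks.
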